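# Model-Agnostic Private Learning via Bernoulli's Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main results of Bassily, Thakkar and Thakurta (NeurIPS 2018) on answering classification queries privately, and on private learning with unlabeled public data, using a non-private learner as a black box. The original privacy proof combines the distance-to-instability framework, the sparse vector technique and advanced composition. We use none of these. Our algorithm takes a soft majority vote of an ensemble, and retires a classifier once it has disagreed with $T$ published answers. Its privacy follows from one formula for the probability of a transcript, together with Bernoulli's inequality. When the learner is accurate, with high probability no classifier retires, and the answers coincide with independent predictions of one fixed randomized classifier. This yields the original misclassification rates and sample complexities, in both the realizable and the agnostic case.

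## 1 Introduction

Suppose we hold $n$ private labeled examples and a non-private learner whose code we do not wish to change. Unlabeled public points $x_1,\dots,x_m$ arrive one at a time, and we must label them under $(\epsilon,\delta)$-differential privacy. A natural approach is to train $k$ classifiers on disjoint blocks of the data and publish a noisy vote [18, 19]. If every answer is paid for through composition, this takes $k\approx\sqrt m/\epsilon$ blocks.

Bassily, Thakkar and Thakurta [2] showed that $k\approx\sqrt{1+\tau m}/\epsilon$ blocks suffice when the classifiers have error at most $\tau$. Privacy holds whether or not the classifiers are accurate. From this they derived misclassification rates in terms of the VC dimension, and a private learner that uses the answers as training labels. The difficult step is to show that the many queries on which the ensemble agrees cost almost no privacy. We show that, with a different voting rule, this step is a direct calculation.

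**Related Work:** Liu, Zhu, Chaudhuri and Wang [12] streamline the analysis of [2] using concentrated differential privacy, but keep the stability test and the sparse vector technique. The predictors of [17, 21] use a two-threshold variant of sparse vector, followed by composition.

The closest alternative route is due to Cohen and Lyu [6]. They add a "boundary" outcome to the exponential mechanism and charge only for that outcome. Their proof analyzes the modified mechanism, splits each round into a public and a private branch, bounds the number of private branches by a tail inequality, and then applies advanced composition. A recent refinement [13] retains the splitting, the tail bound and the composition step.

If one gives up the arbitrary black-box learner, there are other routes to the learning result. Searching over all labelings of the public sample by the hypothesis class gives better sample bounds [1, 3], and a related construction improves the agnostic bounds for queries [16]. For empirical risk minimizers, plain Gaussian voting recovers the realizable learning bound [12], though it pays for every query.

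**Our Techniques:** The ingredients of the algorithm are known. The soft majority vote is the exponential mechanism [14], which Dwork and Feldman [7] used for a single prediction. Deleting a participant after a fixed number of charges comes from Kaplan, Mansour and Stemmer [10]. It has a precursor in private set cover [9]; see also [5, 6, 8] for individual charging. We charge a classifier exactly when it disagrees with the published label.

Our contribution is the analysis of this combination. Let $P$ and $P'$ be the laws of the answers on neighboring datasets. We extrapolate the voting weights linearly, away from $P'$, to obtain a third distribution $R$. We then show that every transcript $z$ satisfies
$$P(z)\le e^{\epsilon}P'(z)+\delta R(z).$$
Summing over $z$ gives differential privacy. As in the moment method [4, 15], we raise a likelihood ratio to a power, but the privacy proof invokes no privacy theorem and no concentration inequality. The accuracy analysis reuses two elementary steps from [2]: Markov's inequality for the fraction of wrong votes, and a triangle inequality for the final learner.

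### 1.1 Our Contributions

We prove both main results of [2], with our voting rule in place of their Algorithm 2. As there, the algorithm is online, calls the learner once per block, and is private for every learner and every dataset. Below, $V$ is the VC dimension of the class $\mathcal H$, and $\gamma$ is the best error achievable in $\mathcal H$.

**Answering online queries:** Section 3 proves the guarantees of [2, Theorems 3.1, 3.4 and 3.5]. The realizable case reads as follows.

**Informal Theorem 1.1** (see Theorems 3.1 and 3.3). *An $(\epsilon,\delta)$-private algorithm can answer $M=\tilde\Omega(\epsilon n/V)$ queries with misclassification rate $\tilde O(V/\epsilon n)$, and any $m>M$ queries with rate $\tilde O(mV^2/\epsilon^2n^2)$.*

**Publishing a classifier:** Section 4 proves the guarantees of [2, Theorems 4.2 and 4.3], using one more call to the learner.

**Informal Theorem 1.2** (see Theorem 4.1). *From $\tilde O(V/\alpha^2)$ unlabeled public points, an $(\epsilon,\delta)$-private algorithm can find $\hat h\in\mathcal H$ with error at most $\alpha+O(\gamma)$. It uses $\tilde O(V^{3/2}/\epsilon\alpha^{3/2})$ private examples in the realizable case, and $\tilde O(V^{3/2}/\epsilon\alpha^{5/2})$ in general.*

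## 2 Preliminaries

Let $\mathcal D$ be a distribution on $U=\mathcal X\times\{0,1\}$, and let $\mathcal H$ have VC dimension $V\ge1$. Write $\mathrm{err}(h;\mathcal D)=\Pr_{(x,y)\sim\mathcal D}[h(x)\ne y]$, where the probability includes the coins of $h$ if it is randomized. Let $\gamma=\min_{h\in\mathcal H}\mathrm{err}(h;\mathcal D)$. The *realizable* case is $\gamma=0$.

In accuracy statements, the private examples and the pairs $(x_i,y_i)$ are i.i.d. from $\mathcal D$, and the labels $y_i$ of the queries are hidden. The *misclassification rate* is the fraction of the $m$ answers that are wrong. The notations $\tilde O$ and $\tilde\Omega$ hide factors polylogarithmic in the parameters, including $1/\beta$ and $1/\delta$. As usual, asymptotic bounds are stated for $\epsilon\le1$. The confidence parameter satisfies $0<\beta\le1/3$.

**Definition 2.1.** An algorithm $\Theta$ with outputs in $\mathcal H$ is an *$(\alpha,\beta,s)$-learner* if, from $s$ i.i.d. examples, it finds a hypothesis of error at most $\gamma+\alpha$ with probability at least $1-\beta$.

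By the standard VC bounds [20, Theorem 6.8], there is such a learner with
$$s=O\Big(\frac{V+\log(1/\beta)}{\alpha^2}\Big)\ \text{ for all distributions},\qquad s=O\Big(\frac{V\log(2/\alpha)+\log(1/\beta)}{\alpha}\Big)\ \text{ for realizable ones}.\tag{1}$$
As in [2], bounds stated in terms of $V$ assume that the black box $\Theta$ achieves the relevant bound in (1), up to logarithmic factors.

**Definition 2.2.** Let $\epsilon>0$ and $0<\delta<1$. An algorithm $\mathcal A$ is *$(\epsilon,\delta)$-differentially private* (DP) if $\Pr[\mathcal A(D)\in E]\le e^\epsilon\Pr[\mathcal A(D')\in E]+\delta$ for all events $E$ and all $D,D'\in U^n$ that differ in one entry.[^1]

For accuracy only, we use the following Chernoff bound. If $B$ is binomial with mean at most $\mu$, then $\mathbb E[e^B]\le e^{(e-1)\mu}$, and so
$$\Pr[B\ge2\mu+t]\le e^{-t}.\tag{2}$$

## 3 Answering Classification Queries by a Soft Vote

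Throughout, let $L=\epsilon+\ln(1/\delta)$.

---

**Algorithm 1** $\mathcal A_{\mathsf{vote}}$: Soft majority with retirement

**Input:** dataset $D\in U^n$, online queries $x_1,\dots,x_m$, learner $\Theta$, privacy parameters $\epsilon,\delta$, positive integers $k,s,T$ with $ks\le n$ and $T\ge L$.

1. Set $a\leftarrow\epsilon/(4\sqrt{TL})$. Cut the first $ks$ entries of $D$ into blocks $D_1,\dots,D_k$ of size $s$.
2. For $j\in[k]$, set $h_j\leftarrow\Theta(D_j)$, using independent coins, and set $c_j\leftarrow0$.
3. For $i=1,\dots,m$:
   - For $y\in\{0,1\}$, let $S_y=\{j: c_j<T\text{ and }h_j(x_i)\ne y\}$.
   - Output $z_i=y$ with probability proportional to the weight $(1+a)^{-|S_y|}$.
   - Increase $c_j$ by one for each $j\in S_{z_i}$.

---

**Theorem 3.1** (Privacy). *Algorithm 1 is $(\epsilon,\delta)$-DP for every learner and any number of queries, even if the queries are chosen adaptively.*

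*Proof.* Put $r=2L/\epsilon$. Then $r\ge2$ and $r^2a^2=L/(4T)\le1/4$.

Fix neighboring datasets $D,D'$. Also fix the coins of $\Theta$ and of whoever chooses the queries; we can average over them at the end. The two ensembles then differ in at most one classifier, say the first. Let $P$ and $P'$ be the two laws of the transcript $z\in\{0,1\}^m$.

A prefix $z_1,\dots,z_{i-1}$ determines the weights $w_i(y)$ and $w'_i(y)$ used in round $i$ on $D$ and $D'$. Each counter depends only on this prefix and on its own classifier. So only the first classifier can contribute differently to the two weights, and
$$w'_i(y)=w_i(y)\big(1+d_i(y)\big),\qquad |d_i(y)|\le a.$$
If $d_i(z_i)\ne0$, then $c_1$ increases in round $i$ of one of the two runs. Hence, for every $z$,
$$d_i(z_i)\neq0\ \text{ for at most }2T\text{ indices }i.\tag{3}$$

For $|t|\le r$, let $P_t$ be the law of the transcript when each round is sampled using the positive weights $w_i(y)(1+t\,d_i(y))$. Then
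$$P_t(z)=P(z)\prod_{i=1}^m\frac{1+t\,d_i(z_i)}{1+t\,\mu_i},\qquad\text{where }\ \mu_i=\frac{\sum_yw_i(y)d_i(y)}{\sum_yw_i(y)}\in[-a,a].$$
We have $P_1=P'$. Define $R=P_{-r}$ and $g(u)=(1+u)^r(1-ru)$. For $|u|\le a$,
$$1-r^2u^2\ \le\ g(u)\ \le\ 1.$$
The lower bound is Bernoulli's inequality $(1+u)^r\ge1+ru$. The upper bound is $1+v\le e^v$, applied to each factor. By (3) and $g(0)=1$,
$$\left(\frac{P'(z)}{P(z)}\right)^{r}\frac{R(z)}{P(z)}=\prod_{i=1}^m\frac{g(d_i(z_i))}{g(\mu_i)}\ \ge\ \Big(1-\frac L{4T}\Big)^{2T}\ \ge\ e^{-L},\tag{4}$$
where the last step uses $1-v\ge e^{-2v}$ for $0\le v\le1/2$.

If $P(z)>e^\epsilon P'(z)$, the first factor on the left of (4) is less than $e^{-r\epsilon}=e^{-2L}$. This forces $R(z)/P(z)\ge e^L\ge1/\delta$. Therefore $P(z)\le e^\epsilon P'(z)+\delta R(z)$ for every $z$. Since $R$ is a probability distribution, summing over any event proves the theorem. $\square$

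For accuracy, we compare the algorithm with the same vote without retirement. Let $h_{\mathsf{soft}}$ be the randomized classifier that, on input $x$, returns $y$ with probability proportional to $(1+a)^{-|\{j:\,h_j(x)\ne y\}|}$.

**Theorem 3.2** (Accuracy). *Let $0<\tau<1$, and suppose that*
$$T=\big\lceil10\tau m+L+\ln(k/\beta)\big\rceil,\qquad k\ge\frac{24\sqrt{TL}}{\epsilon}\ln\frac1\tau.\tag{5}$$
*Fix an ensemble with $\mathrm{err}(h_j;\mathcal D)\le\tau$ for all $j$. Then:*

*(i) $\mathrm{err}(h_{\mathsf{soft}};\mathcal D)\le4\tau$.*

*(ii) Algorithm 1 can be coupled with independent predictions $\tilde z_i=h_{\mathsf{soft}}(x_i)$ so that, with probability at least $1-\beta$, we have $z_i=\tilde z_i$ for all $i$.*

*Proof.* (i) By Markov's inequality, the probability that more than $k/3$ classifiers err on a random example is at most $3\tau$. On any other example, the correct label leads by at least $k/3$ votes. The wrong label is then chosen with probability at most $(1+a)^{-k/3}\le e^{-ak/6}\le\tau$.

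(ii) Sample $z_i$ and $\tilde z_i$ using the same fresh uniform random number. For each $j$, the number of $i$ with $h_j(x_i)\ne\tilde z_i$ is binomial, and by (i) its mean is at most $5\tau m$. By (2) and a union bound, all $k$ of these numbers are below $T$ with probability at least $1-\beta$. In that event, induction on $i$ shows that no counter reaches $T$ and that $z_i=\tilde z_i$. $\square$

**Setting the parameters:** To *tune the algorithm to $\tau$*, take the least $k\ge 1$ satisfying (5). Since $T$ depends on $k$ only through $\ln k$, this gives $k=\tilde O(\sqrt{1+\tau m}/\epsilon)$. Take $s$ large enough that $\Theta$ has error at most $\tau$ with probability at least $1-\beta/k$. The ensemble then meets the hypothesis of Theorem 3.2 with probability at least $1-\beta$.

By (1), $s=\tilde O(V/\tau)$ suffices in the realizable case. In general, if $\tau\ge3\gamma/2$, then excess error $\tau/3$ is enough, so $s=\tilde O(V/\tau^2)$ suffices. The number of private examples needed is therefore
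$$ks=\begin{cases}\tilde O\Big(\dfrac V\epsilon\Big(\dfrac1\tau+\dfrac{\sqrt m}{\tau^{1/2}}\Big)\Big)&\text{in the realizable case},\\[3mm]\tilde O\Big(\dfrac V\epsilon\Big(\dfrac1{\tau^2}+\dfrac{\sqrt m}{\tau^{3/2}}\Big)\Big)&\text{in general, for }\tau\ge3\gamma/2.\end{cases}\tag{6}$$
Solving for $\tau$ gives explicit rates.

**Theorem 3.3** (Misclassification rates). *Given $n$ and $m$, there are $M$ and $\tau$ as in the table such that, with probability at least $1-3\beta$, Algorithm 1 tuned to $\tau$ makes at most*
$$\min\big\{9\tau\max(m,M),\ 4\tau m/\beta\big\}$$
*mistakes. In particular, the misclassification rate is at most $9\tau$ for $m\ge M$, and at most $4\tau/\beta$ for every $m$. (If $\tau\ge1$, answer $0$ to every query instead; the bound is then trivial.)*

| | Realizable | Agnostic |
|---|---|---|
| $M$ | $\tilde\Omega(\epsilon n/V)$ | $\tilde\Omega\big(\min\{1/\gamma,\sqrt{\epsilon n/V}\}\big)$ |
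| $\tau$ for $m\le M$ | $\tilde O(V/\epsilon n)$ | $2\gamma+\tilde O\big(\sqrt{V/\epsilon n}\big)$ |
| $\tau$ for $m>M$ | $\tilde O(mV^2/\epsilon^2n^2)$ | $2\gamma+\tilde O\big(m^{1/3}(V/\epsilon n)^{2/3}\big)$ |

*Proof.* Let $\Lambda\ge1$ be a polylogarithmic bound on the factors hidden in (6), valid for all $1/n\le\tau<1$ and $m\le n^2$. Put $\rho=2\Lambda V/(\epsilon n)$ and $\bar m=\max(m,M)$, and choose
$$\begin{aligned}&M=\frac{\ln(1/\beta)}{\rho},&&\tau=\bar m\rho^2&&\text{(realizable)},\\&M=\frac{\ln(1/\beta)}{\max(\gamma,\sqrt\rho)},&&\tau=2\gamma+\bar m^{1/3}\rho^{2/3}&&\text{(agnostic)}.\end{aligned}$$
These values agree with the table. In the first case $\tau\ge\rho$. In the second, $\tau\ge\max(\gamma,\sqrt\rho)$, because $\gamma<\sqrt\rho$ implies $\bar m\ge\rho^{-1/2}$. So in both cases $\ln(1/\beta)\le\tau M$.

Assume $\tau<1$. Since $\rho\ge1/n$, we have $\tau\ge1/n$ and $m\le n^2$. Each of the two terms in the inner parentheses of (6) is at most $1/\rho$, so $ks\le n$ as required.

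Except with probability $2\beta$, the ensemble has errors at most $\tau$ and the answers equal the $\tilde z_i$. For any such ensemble, the number of $i$ with $\tilde z_i\ne y_i$ is binomial with mean at most $4\tau m$. By (2), it exceeds $8\tau m+\ln(1/\beta)\le9\tau\bar m$ with probability at most $\beta$. By Markov's inequality, it exceeds $4\tau m/\beta$ with probability at most $\beta$. We use whichever bound is smaller. $\square$

**Remark 1.** The phrase "up to $M$ queries" in [2] has two readings, and Theorem 3.3 covers both. Mistakes can be counted against $M$, at any confidence, or against $m<M$, at any fixed confidence. No algorithm can achieve the second reading with only logarithmic dependence on $1/\beta$. To see this, take $m=1$ and two shattered points, and give one of them mass $1/(2n)$ and a random target label. The single answer is then wrong with probability at least $1/(8n)$.

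## 4 From Private Answers to a Private Classifier

Following [2, 19], we obtain a classifier by training on the answers.

---

**Algorithm 2** $\mathcal A_{\mathsf{learn}}$: Training on the private answers

**Input:** dataset $D$, public points $x_1,\dots,x_m$, learner $\Theta$, parameters $\epsilon,\delta,\beta,\tau$.

1. Run Algorithm 1, tuned to $\tau$, to obtain $z_1,\dots,z_m$.
2. Output $\hat h\leftarrow\Theta\big((x_1,z_1),\dots,(x_m,z_m)\big)$.

---

Step 2 sees $D$ only through the answers, so Algorithm 2 is $(\epsilon,\delta)$-DP.

**Theorem 4.1** (Sample complexity). *Let $0<\alpha<1$. Let $m=O\big((V+\log(1/\beta))/\alpha^2\big)$ be such that $\Theta$ is an $(\alpha,\beta,m)$-learner for all distributions, and set $\tau=3\gamma/2+\alpha$. There is a private sample size*
$$n=\tilde O\Big(\frac{V^{3/2}}{\epsilon\,\alpha^{3/2}}\Big)\ \text{ in the realizable case},\qquad n=\tilde O\Big(\frac{V^{3/2}}{\epsilon\,\alpha^{5/2}}\Big)\ \text{ in general},$$
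*for which, with probability at least $1-3\beta$, Algorithm 2 outputs $\hat h\in\mathcal H$ with $\mathrm{err}(\hat h;\mathcal D)\le13\gamma+9\alpha$.*

*Proof.* If $\tau\ge1$, any hypothesis will do, so assume $\tau<1$. The bounds on $n$ follow from (6), because $\tau\ge\alpha$ and $\sqrt m=\tilde O(\sqrt V/\alpha)$.

With probability at least $1-\beta$, the ensemble has errors at most $\tau$. Fix such an ensemble, and let $\tilde{\mathcal D}$ be the law of $(x,h_{\mathsf{soft}}(x))$ for $(x,y)\sim\mathcal D$. By Theorem 3.2(i), every $h\in\mathcal H$ satisfies
$$\big|\mathrm{err}(h;\tilde{\mathcal D})-\mathrm{err}(h;\mathcal D)\big|\le4\tau.$$
The pairs $(x_i,\tilde z_i)$ are i.i.d. from $\tilde{\mathcal D}$. Let $\tilde h$ be the output of $\Theta$ on these pairs, using the same coins as in Step 2. With probability at least $1-\beta$,
$$\mathrm{err}(\tilde h;\mathcal D)\le\mathrm{err}(\tilde h;\tilde{\mathcal D})+4\tau\le\inf_{h\in\mathcal H}\mathrm{err}(h;\tilde{\mathcal D})+\alpha+4\tau\le\gamma+\alpha+8\tau=13\gamma+9\alpha.$$
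By Theorem 3.2(ii), $\hat h=\tilde h$ with probability at least $1-\beta$. A union bound finishes the proof. $\square$

Replacing $\alpha$ by $\alpha/9$ gives Informal Theorem 1.2.

**Remark 2.** As in [2], the agnostic parameter settings depend on $\gamma$. The learner can avoid this at logarithmic cost. Run Algorithm 2 on disjoint parts of the private data, once for each $\tau\in\{\alpha,2\alpha,4\alpha,\dots\}$ below $1$. One of these values lies in $[3\gamma/2+\alpha,\,3\gamma+2\alpha]$, unless $3\gamma+2\alpha\ge1$, in which case the guarantee $O(\gamma+\alpha)$ is trivial. Then choose among the $N$ outputs, on one more part, using the $(\epsilon,0)$-DP learner for finite classes [11]. That learner has excess error at most $\alpha$ with probability $1-\beta$, given $O\big(\log(N/\beta)(1/\alpha^2+1/\epsilon\alpha)\big)$ examples. Each private example enters only one step, so the privacy guarantee is unchanged.

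## 5 Discussion

**Why the usual tools are not needed:** The algorithm of [2] budgets for the event that the ensemble is divided. That event depends on the whole dataset, so it has to be tested privately, and the tests have to be composed. Disagreement with a published label depends on just one classifier and the transcript, so it needs no test. All that remains is the effect of the changed classifier on the $m$ normalizing constants. In (4), this effect appears as the factors $1/g(\mu_i)\ge1$, which can simply be dropped. This is why the privacy proof never has to classify the rounds as stable or unstable.

**Beyond binary labels:** The proof of Theorem 3.1 applies unchanged to any finite label set. With $C$ labels, Theorem 3.2 holds after replacing $\ln(1/\tau)$ by $\ln(C/\tau)$ in (5), by a union bound over the wrong labels.

[^1]: In [2], neighboring datasets differ by adding or removing an example. To obtain that version with the same $(\epsilon,\delta)$, treat $n$ as a public parameter, pad the input with a fixed dummy example if it has fewer than $n$ entries, shuffle it, and keep the first $n$ entries. The tuples produced from $D$ and from $D$ plus one example can be coupled to differ in at most one entry. If the extra example appears, replace it by a dummy when $|D|<n$, and by a uniformly random unused entry of $D$ otherwise. This preprocessing preserves the law of an i.i.d. sample of size $n$.
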